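# ON THE LARGEST STEPSIZE OF AN ASYNCHRONOUS GRADIENT PROJECTION ALGORITHM FOR NEARLY SEPARABLE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng proved that the partially asynchronous gradient projection algorithm converges linearly when its stepsize $\gamma$ is small relative to the delay bound $B$. He suggested that nearly separable objectives should permit much longer steps. We show that the gain is exponential, and we find the exponent.

Suppose that the objective is convex in each block and has an $L$–Lipschitz gradient, and that the coupling between blocks, relative to the curvature within them, is at most $\eta$. Suppose also that $\gamma\le 1/L$ and that each processor uses the current value of its own block. If no processor idles and Tseng's error bound assumptions hold, then the iterates converge linearly whenever $\gamma LB\le e^{(4-o(1))/\eta^2}$, as $\eta\to0$. They can diverge, on a quadratic with two blocks, once $\gamma LB\ge e^{(4+o(1))/\eta^2}$. For strongly convex objectives, the same exponential is the threshold on the condition number for convergence under unbounded delays. With a smaller constant in place of 4, linear convergence holds for all partially asynchronous update times and, under one further stepsize bound, for nonconvex objectives.

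**KEY WORDS.** Asynchronous computation, gradient projection, approximate separability, stepsize threshold, linear convergence.

## 1. Introduction

Consider minimizing a differentiable function $f$ over a product $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$ of nonempty closed convex sets, where $\nabla f$ is Lipschitz continuous with constant $L$. We write $\|\cdot\|$ for the Euclidean norm and $[\cdot]^+$ for the projection onto $\mathcal X$. The gradient projection iteration
$$x:=[x-\gamma\nabla f(x)]^+$$
can be shared among $n$ processors, each updating one block from possibly outdated copies of the others [TBA86], [BeT89]. The computation is called *partially asynchronous* if the delays, and the gaps between updates, are bounded by an integer $B$.

Tseng [Tse91] showed that this algorithm converges linearly under a local error bound, even when $f$ is nonconvex and the solutions are not isolated. His descent estimate requires $\gamma$ of order $1/(LB\sqrt n)$, whereas the synchronous algorithm can use $\gamma=1/L$. Thus the time saved by not waiting can be lost again through short steps. In his Section 5 he names this as a drawback, and suggests that an approximately separable $f$ should allow much larger steps.

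Later work has extended the convergence theory in many directions (see [Dav16], [SHY17], [ZLY18], [FeJ23]). The results known to us that exploit weak coupling are of two kinds.

- The first kind charges the delay only to the Lipschitz constants *between* blocks (see [UbH22], and [CCT21], [CaM26] for related bounds with random updates). If these constants are of order $\eta L$, one obtains convergence for $\gamma LB$ up to order $1/\eta$.
- The second kind makes the iteration a contraction in a maximum norm ([ChM69], [Ber83], [BeT89, Ch. 6]). This allows any delay, but the constants between blocks must be smaller than the modulus $\mu$ of strong convexity. One obtains convergence for $L/\mu$ up to order $1/\eta$.

Stepsizes independent of the delay can also be obtained by changing the algorithm [MIM20]. We leave the algorithm unchanged.

In this paper we measure the coupling relative to the curvature within the blocks (Assumption C). For least squares with two blocks, the resulting number $\eta$ is the cosine of the smallest angle between the two column spaces. It does not depend on the conditioning of either block. We show that, for this measure, both bounds of order $1/\eta$ can be replaced by
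$$\exp\big((4-o(1))/\eta^2\big),\qquad \eta\to0,$$
and that the constant 4 cannot be increased in either. These statements assume convexity in each block, $\gamma\le1/L$, and no delay in a processor's own block. The statement on $\gamma LB$ also assumes the error bound and that no processor idles. We prove a version with smaller, explicit constants that permits idling and nonconvexity.

The logarithm behind this exponential is a relative of the one in last–iterate bounds for subgradient methods [ShZ13]. Our main lemma borrows the moving comparison point of Zamani and Glineur [ZaG23], and treats outdated gradients as an inexact oracle in the spirit of [DGN14]. The use of a Moreau envelope as a Lyapunov function follows [DaD19]. The divergent example rests on a finite–dimensional form of the failure of maximal regularity in the supremum norm (cf. [Bai80]), together with a standard argument on almost Euclidean subspaces [MiS86].

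Section 2 states the results. Section 3 proves the main lemma and treats strongly convex problems. Section 4 treats the general case, and Section 5 obtains the constant 4 for bounded delays. Section 6 constructs the divergent example. Section 7 discusses what remains open, and Section 8 proves a deferred lemma.

## 2. Algorithm Description and Convergence Results

Write $x=(x_1,\dots,x_n)$ with $x_i\in\mathcal X_i$. Let $\nabla_if$ be the partial gradient in $x_i$, and $[\cdot]_i^+$ the projection onto $\mathcal X_i$. Starting from $x(0)\in\mathcal X$, the algorithm is
$$x_i(t+1)=\begin{cases}[x_i(t)-\gamma\nabla_if(x^i(t))]_i^+,& t\in T^i,\\ x_i(t),& t\notin T^i,\end{cases}\tag{2.1}$$
$$x^i(t)=\big(x_1(\tau_1^i(t)),\dots,x_n(\tau_n^i(t))\big),\qquad 0\le\tau^i_j(t)\le t,\qquad \tau_i^i(t)=t.\tag{2.2}$$
The condition $\tau_i^i(t)=t$ is not imposed in [Tse91]. We need it, since otherwise even a quadratic in one variable requires $\gamma LB=O(1)$. We say that *no processor idles* if every $T^i$ equals $\{0,1,2,\dots\}$. By convention, $x(t)=x(0)$ for $t<0$.

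Except in Proposition 2.1, we assume the following.

**Partial Asynchronism Assumption.** Each $T^i$ meets every set of $B$ consecutive times, and $t-\tau_j^i(t)\le B-1$ for all $i$, $j$ and $t\in T^i$.

The next two assumptions are those of [Tse91]. See that paper and [LuT93] for problem classes that satisfy them.

**Assumption A.** The function $f$ is bounded below on $\mathcal X$, its gradient is $L$–Lipschitz there, and the set $\mathcal X^*=\{x\mid x=[x-\nabla f(x)]^+\}$ is nonempty.

**Assumption B.**

(a) Points of $\mathcal X^*$ with different values of $f$ are at least some fixed positive distance apart.

(b) For each $\nu$ there are $\kappa,\delta>0$ such that $\operatorname{dist}(x,\mathcal X^*)\le\kappa\|x-[x-\nabla f(x)]^+\|$ whenever $x\in\mathcal X$, $f(x)\le\nu$ and $\|x-[x-\nabla f(x)]^+\|\le\delta$.

Our notion of approximate separability is as follows.

**Assumption C.** There are seminorms $|\cdot|_i$ on the blocks, and scalars $\eta>0$ and $a\ge0$, with the following properties.

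(a) If $x,y\in\mathcal X$ differ only in block $i$, then
$$f(y)\ge f(x)+\langle\nabla_if(x),y_i-x_i\rangle+\tfrac12|y_i-x_i|_i^2-\tfrac a2\|y_i-x_i\|^2 .$$

(b) For every $\omega\in\Re^n_+$ there is an $\varepsilon\in\Re^n_+$ with $\|\varepsilon\|\le\eta\|\omega\|$ such that, for each $i$,
$$|\langle\nabla_if(x)-\nabla_if(y),v\rangle|\le\varepsilon_i|v|_i\qquad\forall v,$$
whenever $x,y\in\mathcal X$, $x_i=y_i$ and $|x_j-y_j|_j\le\omega_j$ for all $j$.

The seminorms are used only in the analysis. The main case is $a=0$, and the parameter $a$ serves to accommodate nonconvex problems. Here are three examples.

(i) Let $f(x)=\frac12\|\sum_iA_ix_i-b\|^2+\langle c,x\rangle$. Take $a=0$ and $|v|_i=\|A_iv\|$. For $i\ne j$, let $c_{ij}$ be the cosine of the smallest angle between the ranges of $A_i$ and $A_j$, and let $c_{ii}=0$. Then $\varepsilon_i=\sum_jc_{ij}\omega_j$ works, so $\eta$ can be the largest eigenvalue of $(c_{ij})$.

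(ii) Let $\Lambda\preceq\nabla^2f(x)\preceq(1+2\delta)\Lambda$ on $\mathcal X$, where $\Lambda$ is positive semidefinite and block diagonal. Take $a=0$ and $|v|_i^2=\langle v,\Lambda_iv\rangle$. Then $\varepsilon_i=\delta\|\omega\|$ works, so $\eta=\delta\sqrt n$.

(iii) Suppose that $f$ satisfies Assumption C with $a=0$, and add to it any function with an $L'$–Lipschitz gradient. For each $s>0$, the sum satisfies Assumption C with the seminorms $(|v|_i^2+s\|v\|^2)^{1/2}$, with $a=s+L'$, and with $\eta$ increased by $L'\sqrt n/s$.

Our first result allows unbounded delays.

**Proposition 2.1.** Let Assumptions A and C hold with $a=0$ and $\eta\le1$. Let $f$ be strongly convex on $\mathcal X$ with modulus $\mu\in(0,L]$, where
$$L/\mu\le\eta^2\exp(4/\eta^2-13).\tag{2.3}$$
Suppose that each $T^i$ is infinite and that each $\tau_j^i(t)\to\infty$. Then, for every $\gamma\in(0,1/L]$, the iterates converge to the minimizer of $f$ on $\mathcal X$.

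For instance, if $\eta=0.3$, then (2.3) allows condition numbers up to $10^{12}$.

Our second result needs no strong convexity. Write $\ln_+s=\max\{0,\ln s\}$.

**Proposition 2.2.** Let Assumptions A and C hold. Set $E=1+\frac18\ln_+(\gamma(L+2a)B)$, and suppose that
$$\gamma(L+2a)\le1,\qquad 150\,\eta^2E\le1,\qquad 800\,a\gamma BE\le1.\tag{2.4}$$
Let $N\ge1$ be such that each processor updates at least $N$ times in any $B$ consecutive times.

(a) Under Assumption B, the iterates converge at least linearly to a point of $\mathcal X^*$, with $B$–step ratio $1-c\min\{1,\gamma N\}$. Here $c>0$ depends only on $L$, $a$ and the constant $\kappa$ for the level $f(x(0))$.

(b) Suppose that $a=0$, and let $f^*$ be the optimal value. Suppose that $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,\mathcal X^*)^2$ for all $x\in\mathcal X$ with $f(x)\le f(x(0))$. Then
$$f(x(kB))-f^*\le\Big(1-\tfrac1{80}\min\{1,\gamma N\mu\}\Big)^k\big(f(x(0))-f^*\big),\qquad k=0,1,\dots$$

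If no processor idles and $\gamma=1/L$ satisfies (2.4), then part (b) reduces the error by a factor $\epsilon$ in $O\big((B+L/\mu)\ln(1/\epsilon)\big)$ time units. The delay is therefore added to the condition number instead of multiplying it.

At the other extreme, example (iii) shows that every $f$ satisfying Assumption A satisfies Assumption C with $\eta=1/13$ and $a=14L\sqrt n$. For the iteration (2.1)–(2.2), part (a) thus contains Tseng's theorem, with stepsizes of order $1/(LB\sqrt n)$.

Our last two results identify the exponent.

**Proposition 2.3.** For each $\xi\in(0,1)$ there is an $\eta_\xi>0$, depending on $\xi$ only, with the following property. Let Assumptions A, B and C hold with $a=0$ and $\eta\le\eta_\xi$, and suppose that no processor idles. If
$$\gamma\le1/L,\qquad\gamma LB\le\exp\big((4-\xi)/\eta^2\big),$$
then the iterates converge at least linearly to a point of $\mathcal X^*$.

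**Proposition 2.4.** For each $\xi\in(0,1)$ there is an $\eta'_\xi>0$ with the following property. Let $0<\eta\le\eta'_\xi$, $0<\gamma\le1/L$ and
$$\gamma LB\ge\exp\big((4+\xi)/\eta^2\big).$$
Then there is an unconstrained quadratic problem with $n=2$ such that:

(a) Assumptions A, B and C hold with this $L$ and $\eta$, and with $a=0$;

(b) $f$ is strongly convex with a modulus $\mu$ satisfying $L/\mu\le\exp((4+\xi)/\eta^2)$;

(c) for some $x(0)$ and some partially asynchronous schedule in which no processor idles, the iterates are unbounded.

Hence the constant 4 is best possible in both Proposition 2.1 and Proposition 2.3.

## 3. Convergence Proof for the Strongly Convex Case

For $z\in\mathcal X$, let $f_i^z(y)$ be the value of $f$ at the point obtained from $z$ by replacing $z_i$ with $y$. Suppose that the values read by processor $i$ at time $t$ satisfy $|x_j(\tau_j^i(t))-z_j|_j\le\omega_j$ for all $j\ne i$. Then (2.2) and Assumption C (b) give
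$$\nabla_if(x^i(t))=\nabla f_i^z(x_i(t))+u,\qquad\text{where } |\langle u,v\rangle|\le\varepsilon_i|v|_i\quad\forall v.\tag{3.1}$$
So each processor applies gradient projection, with errors, to a fixed function. The following lemma shows that such errors accumulate only logarithmically.

**Lemma 3.1.** Let $\mathcal Y$ be closed and convex, and let $|\cdot|$ be a seminorm. Let $\varphi$ have an $L$–Lipschitz gradient on $\mathcal Y$ and satisfy
$$\varphi(w)\ge\varphi(y)+\langle\nabla\varphi(y),w-y\rangle+\tfrac12|w-y|^2\qquad\forall w,y\in\mathcal Y.\tag{3.2}$$
Let $0<\gamma\le1/L$ and $y_0\in\mathcal Y$. Let $y_{l+1}$ be the projection onto $\mathcal Y$ of $y_l-\gamma(\nabla\varphi(y_l)+u_l)$, where $|\langle u_l,v\rangle|\le\varepsilon|v|$ for all $v$. Put $P(v)=\|v\|^2-\gamma|v|^2$. Then, for all $w\in\mathcal Y$,
$$\varphi(y_{l+1})-\varphi(w)\le\frac{\|y_l-w\|^2-\|y_{l+1}-w\|^2}{2\gamma}-\tfrac12|y_l-w|^2+\varepsilon|y_{l+1}-w|,\qquad l\ge0,\tag{3.3}$$
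$$\varphi(y_l)\le\varphi(w)+\frac{P(y_0-w)}{2\gamma l}+\Big(1+\tfrac18\ln_+(\gamma Ll)\Big)\varepsilon^2,\qquad l\ge1.\tag{3.4}$$

**Proof.** By (3.2) and the Lipschitz condition, $|v|^2\le L\|v\|^2$ for $v\in\mathcal Y-\mathcal Y$. Hence $P\ge0$ on that set. Applying (3.2) at an intermediate point gives, for $\alpha\in[0,1]$,
$$\varphi(w+\alpha(y-w))\le(1-\alpha)\varphi(w)+\alpha\varphi(y)-\tfrac12\alpha(1-\alpha)|y-w|^2.\tag{3.5}$$

The Lipschitz condition and (3.2) yield
$$\varphi(y_{l+1})-\varphi(w)\le\langle\nabla\varphi(y_l),y_{l+1}-w\rangle+\frac{\|y_{l+1}-y_l\|^2}{2\gamma}-\tfrac12|y_l-w|^2 .$$
The projection inequality yields
$$\langle\nabla\varphi(y_l)+u_l,y_{l+1}-w\rangle\le\frac{\|y_l-w\|^2-\|y_{l+1}-w\|^2-\|y_{l+1}-y_l\|^2}{2\gamma}.$$
Together they prove (3.3), which we rewrite as
$$\varphi(y_{l+1})-\varphi(w)\le\frac{P(y_l-w)-P(y_{l+1}-w)}{2\gamma}+\varepsilon|y_{l+1}-w|-\tfrac12|y_{l+1}-w|^2.\tag{3.6}$$
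The last two terms sum to at most $\varepsilon^2/2$. Also, (3.3) with $w=y_l$ gives
$$\varphi(y_{l+1})\le\varphi(y_l)+\gamma L\varepsilon^2/2.\tag{3.7}$$

Let $l_0=\lceil1/(\gamma L)\rceil$, and first suppose that $l\le l_0$. By (3.7), $\varphi(y_l)$ exceeds the average of $\varphi(y_1),\dots,\varphi(y_l)$ by at most $(l-1)\gamma L\varepsilon^2/4\le\varepsilon^2/4$. Averaging (3.6) therefore gives
$$\varphi(y_l)\le\varphi(w)+\frac{P(y_0-w)}{2\gamma l}+\tfrac34\varepsilon^2.\tag{3.8}$$

For real $s\ge l_0$ put $b(s)=2s-\sqrt{l_0s}$, so that $b(s)\ge s$. We show by induction on $l\ge l_0$ that, for every sequence of the stated form and every $w\in\mathcal Y$,
$$\varphi(y_l)\le\varphi(w)+\frac{P(y_0-w)}{2\gamma b(l)}+E_l\varepsilon^2,\qquad E_l=\frac34+\sum_{j=l_0+1}^l\frac1{4b(j)-2}.\tag{3.9}$$
The case $l=l_0$ is (3.8). Let $l>l_0$ and $\alpha=1/b(l)$. We have
$$\sqrt{l_0}\,b(l)\ge2l-\sqrt l\ge\sqrt l+\sqrt{l-1},$$
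and so
$$b(l-1)=b(l)-2+\frac{\sqrt{l_0}}{\sqrt l+\sqrt{l-1}}\ge\frac1\alpha-2+\alpha=\frac{(1-\alpha)^2}\alpha .$$
Put $d=y_1-w$, and apply the induction hypothesis to $y_1,\dots,y_l$ with the comparison point $w+\alpha d$. Using (3.5) and then (3.6), we obtain
$$\begin{aligned}\varphi(y_l)-E_{l-1}\varepsilon^2&\le\varphi(w+\alpha d)+\frac{\alpha P(d)}{2\gamma}\\&\le\varphi(w)+\alpha\Big(\varphi(y_1)-\varphi(w)+\frac{P(d)}{2\gamma}\Big)-\tfrac12\alpha(1-\alpha)|d|^2\\&\le\varphi(w)+\frac{\alpha P(y_0-w)}{2\gamma}+\alpha\Big(\varepsilon|d|-\big(1-\tfrac\alpha2\big)|d|^2\Big).\end{aligned}$$
The last term is at most $\alpha\varepsilon^2/(4-2\alpha)=\varepsilon^2/(4b(l)-2)$. This proves (3.9).

Finally, $b'\ge3/2$ implies $\int_{j-1}^jb\le b(j)-\frac12$. By Jensen's inequality,
$$E_l\le\frac34+\frac14\int_{l_0}^l\frac{ds}{b(s)}\le\frac34+\frac18\ln\frac{4l}{l_0}\le1+\frac18\ln(\gamma Ll).\qquad■$$

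**Proof of Proposition 2.1.** Let $z$ be the minimizer, and put $\psi_i(t)=f_i^z(x_i(t))-f(z)$. Since $z_i$ minimizes $f_i^z$,
$$|x_i(t)-z_i|_i^2\le2\psi_i(t),\qquad\mu\|x_i(t)-z_i\|^2\le2\psi_i(t).$$
Let $l=\lceil1/(\gamma\mu\eta^2)\rceil$ and $E=1+\frac18\ln(\gamma Ll)$. Since $1\le\gamma Ll\le2L/(\mu\eta^2)$, condition (2.3) gives
$$\theta:=\eta^2+2E\eta^2<1.$$

Fix a horizon $T$, and let $\Psi_i=\max_{t\le T}\psi_i(t)$. Up to that time, (3.1) holds with $\|\varepsilon\|^2\le2\eta^2\sum_i\Psi_i$. Let $t\le T$. If processor $i$ has made fewer than $l$ updates before time $t$, then (3.4) with $w=x_i(0)$ gives $\psi_i(t)\le\psi_i(0)+E\varepsilon_i^2$. Otherwise, applying (3.4) to its last $l$ updates, with $w=z_i$, gives
$$\psi_i(t)\le\eta^2\Psi_i+E\varepsilon_i^2.\tag{3.10}$$
Hence $\sum_i\Psi_i\le\sum_i\psi_i(0)+\theta\sum_i\Psi_i$. As $T$ was arbitrary, each $\psi_i$ is bounded.

Now let $\Psi_i=\sup_{t\ge T}\psi_i(t)$ instead. For large $t$, the last $l$ updates of each processor read only values from time $T$ or later, so (3.10) holds for the new $\Psi_i$ and the corresponding $\varepsilon$. Thus $\sum_i\limsup_t\psi_i(t)\le\theta\sum_i\Psi_i$. Letting $T\to\infty$ shows that every $\psi_i(t)\to0$. ■

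## 4. Convergence Proof for the General Case

Without strong convexity, a processor need not forget its past after a fixed number of updates. We therefore move the reference point $z$ every $B$ time units. Write $|d|^2=\sum_i|d_i|_i^2$. We need two lemmas.

**Lemma 4.1.** Under Assumption C, for all $z$ and $z+d$ in $\mathcal X$,
$$\Big|f(z+d)-f(z)-\sum_i\big(f_i^z(z_i+d_i)-f(z)\big)\Big|\le\tfrac\eta2|d|^2.\tag{4.1}$$
If $a=0$ and $\eta<1$, then $f$ satisfies (3.2) and (3.5) on $\mathcal X$ with the seminorm $\sqrt{1-\eta}\,|\cdot|$. In particular, $f$ is then convex.

**Proof.** The expression inside the absolute value equals
$$\int_0^1\sum_i\langle\nabla_if(z+sd)-\nabla f_i^z(z_i+sd_i),d_i\rangle\,ds .$$
By Assumption C (b), with $\omega_j=s|d_j|_j$, the integrand is at most $\eta s|d|^2$ in absolute value. The second assertion follows from (4.1) and Assumption C (a). ■

**Lemma 4.2.** In the setting of Lemma 3.1, fix $q\ge1$ and $E\ge1+\frac18\ln_+(\gamma Lq)$. Put
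$$D=\varphi(y_0)-\varphi(y_q)+\tfrac52E\varepsilon^2 .$$
Then, for all $l\le q$ and $w\in\mathcal Y$,
$$|y_l-y_0|^2\le6D,\qquad\|y_l-y_0\|^2\le8\gamma qD,\qquad D\ge\varphi(y_0)-\varphi(w)-\frac{\|y_0-w\|^2}{2\gamma q}.\tag{4.2}$$

**Proof.** The last inequality follows from (3.4), and it shows that $D\ge0$. Put $D'=D-\frac32E\varepsilon^2$. Applying (3.4) to $y_l,\dots,y_q$, with $w=y_l$, shows that $\varphi(y_0)-\varphi(y_l)\le D'$ for every $l\le q$.

Let $l\ge1$ and $d=y_l-y_0$. Summing (3.6) with $w=y_0$ gives
$$P(d)\le\gamma l(2D'+\varepsilon^2)\le2\gamma lD .$$
Next use (3.4) with $w=y_0+d/2$, and bound $\varphi(w)$ by (3.5). The result is
$$|d|^2\le4\big(\varphi(y_0)-\varphi(y_l)\big)+\frac{P(d)}{\gamma l}+8E\varepsilon^2\le6D'+9E\varepsilon^2=6D .$$
Finally, $\|d\|^2=P(d)+\gamma|d|^2\le8\gamma qD$. ■

**Proof of Proposition 2.2.** Fix $k\ge0$ and put $z=z^k=x(kB)$. Define
$$\omega_i=\max_{|t-kB|\le B}|x_i(t)-z_i|_i,\qquad e_i=\max_{kB\le t\le(k+1)B}\|x_i(t)-z_i\| ,$$
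and let $\varepsilon$ correspond to $\omega$ as in Assumption C (b).

The function $\varphi_i(y)=f_i^z(y)+a\|y-z_i\|^2$ has an $(L+2a)$–Lipschitz gradient. It satisfies (3.2) with the seminorm $(|v|_i^2+a\|v\|^2)^{1/2}$. By (3.1), the updates of processor $i$ at times $kB,\dots,(k+1)B-1$ are steps for $\varphi_i$ whose errors satisfy
$$|\langle u,v\rangle|\le\varepsilon_i|v|_i+2ae_i\|v\| .$$
So Lemma 4.2 applies to them, with $\varepsilon^2$ replaced by $\hat\varepsilon_i^2=\varepsilon_i^2+4ae_i^2$ and with some $q\in[N,B]$. Let $D_k$ be the sum over $i$ of the resulting numbers $D$, and let $D_{-1}=0$.

Using (4.2) in the current and the preceding interval, we find
$$\|\omega\|^2\le6D_k+24D_{k-1},\qquad\|e\|^2\le8\gamma BD_k,\qquad|z^{k+1}-z^k|^2\le6D_k .$$
Since $\varphi_i\ge f_i^z$, with equality at $z_i$, Lemma 4.1 gives
$$\begin{aligned}f(z^{k+1})-f(z^k)&\le-D_k+\tfrac52E\|\hat\varepsilon\|^2+3\eta D_k\\&\le-(1-3\eta-15E\eta^2-80Ea\gamma B)D_k+60E\eta^2D_{k-1}\\&\le-0.55\,D_k+0.4\,D_{k-1},\end{aligned}$$
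where the last step uses (2.4). Thus $V_k=f(z^k)+\frac12D_{k-1}$ satisfies
$$V_{k+1}\le V_k-\tfrac1{20}(D_k+D_{k-1}).\tag{4.3}$$
It follows that $f(z^k)\le f(x(0))$, $D_k\to0$ and $z^{k+1}-z^k\to0$.

(a) We now follow the error bound argument of [Tse91]. Let
$$\Gamma(z)=\max_{w\in\mathcal X}\big\{\langle\nabla f(z),z-w\rangle-\tfrac12\|z-w\|^2\big\}\ \ge\ \tfrac12\|z-[z-\nabla f(z)]^+\|^2 .$$
By the last inequality in (4.2) and the Lipschitz condition,
$$D_k\ge\langle\nabla f(z),z-w\rangle-\tfrac12\Big(L+2a+\frac1{\gamma N}\Big)\|z-w\|^2\qquad\forall w\in\mathcal X .$$
Replace $w$ by $z+s(w-z)$, where $s=\min\{1,\gamma N\}/(1+L+2a)$. This gives $D_k\ge s\Gamma(z^k)$, so $\Gamma(z^k)\to0$.

Let $\bar z^k$ be a point of $\mathcal X^*$ nearest to $z^k$. For large $k$, Assumption B (b) gives $\|z^k-\bar z^k\|^2\le2\kappa^2\Gamma(z^k)$. Hence $\bar z^{k+1}-\bar z^k\to0$, and by Assumption B (a), $f(\bar z^k)$ eventually equals a constant $\bar v$. The Lipschitz condition and the stationarity of $\bar z^k$ then give
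$$-\tfrac L2\|z^k-\bar z^k\|^2\le f(z^k)-\bar v\le\Gamma(z^k)+\tfrac{L+1}2\|z^k-\bar z^k\|^2 .$$
The left inequality and the monotonicity of $V_k$ show that $V_k\ge\bar v$. The right inequality shows that $V_k-\bar v\le(C/s)(D_k+D_{k-1})$, where $C=1+(L+1)\kappa^2$. So, by (4.3),
$$V_{k+1}-\bar v\le\Big(1-\frac s{20C}\Big)(V_k-\bar v)$$
for large $k$. Since $\|e\|^2\le8\gamma BD_k\le160\gamma B(V_k-\bar v)$, the iterates converge with $B$–step ratio $1-s/(40C)$. Their limit is that of $\{\bar z^k\}$, so it lies in $\mathcal X^*$.

(b) Put $\theta=\min\{1,\gamma N\mu\}$, $\sigma=\theta/2$, $d=\bar z^k-z$ and $w=z+\sigma d$. By Lemma 4.1,
$$\sum_i\big(f(z)-f_i^z(w_i)\big)\ge\sigma(f(z)-f^*)+\tfrac\sigma2\big((1-\eta)(1-\sigma)-\eta\sigma\big)|d|^2\ge\sigma(f(z)-f^*).$$
The growth condition gives $\|z-w\|^2/(2\gamma N)\le\frac\theta4(f(z)-f^*)$. Hence $D_k\ge\frac\theta4(f(z)-f^*)$, by (4.2). Now (4.3) yields $V_{k+1}-f^*\le(1-\theta/80)(V_k-f^*)$, and $V_0=f(x(0))$. ■

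## 5. Proof of Proposition 2.3

The preceding proof loses a constant factor each time the reference point moves. To avoid this loss, we take a proximal point as the reference and keep it fixed for several intervals, in the way that the minimizer was kept fixed in Section 3.

In this section, $C,C_1,C_2$ denote positive constants that depend only on $\xi$, and $C$ may change from line to line. We take $\eta\le1/10$, and decrease $\eta_\xi$ as needed. Put $E=1+\frac18\ln_+(\gamma LB)$. For small $\eta$,
$$2E\eta^2\le2\eta^2+1-\xi/4\le1-\xi/8=:\theta.\tag{5.1}$$
Fix an integer $M\ge1$ with $(32/\xi)\theta^M\le1/4$. Put $T=2MB$ and $\lambda=2\gamma B$. Let
$$V(t)=\min_{p\in\mathcal X}\Big\{f(p)+\frac{\|x(t)-p\|^2}{2\lambda}\Big\},$$
and let $p(t)$ attain the minimum. Define
$$D(t)=\frac{\|x(t)-p(t)\|^2}\lambda,\qquad R(t)=\sum_i\max_{|\tau-t|\le B}|x_i(\tau)-p_i(t)|_i^2 .$$

**Lemma 5.1.** For all $t\ge0$,
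$$V(t+1)\le V(t)-\frac{D(t)-4\eta^2R(t)}{4B+2}.$$

**Proof.** Write $p=p(t)$, $d=x(t)-p$, $d'=x(t+1)-p$ and $\alpha=\gamma/\lambda\le1/2$. Sum (3.3) over the functions $f_i^p$, with $w=p_i$, and use (4.1). This gives
$$f(p+d')-f(p)\le\frac{\|d\|^2-\|d'\|^2}{2\gamma}+\eta\sqrt{R(t)}\,|d'|+\tfrac\eta2|d'|^2 .$$
Combining this with (3.5) for $f$, we obtain
$$\begin{aligned}f(p+\alpha d')&\le f(p)+\frac{\|d\|^2-\|d'\|^2}{2\lambda}+\alpha\Big(\eta\sqrt{R(t)}\,|d'|-\tfrac18|d'|^2\Big)\\&\le V(t)-\frac{\|d'\|^2}{2\lambda}+2\alpha\eta^2R(t).\end{aligned}$$
Now use $p+\alpha d'$, and then $p$, in the minimum that defines $V(t+1)$:
$$V(t+1)-V(t)\le-\frac{\alpha\|d'\|^2}{2\lambda}+2\alpha\eta^2R(t),\qquad V(t+1)-V(t)\le\frac{\|d'\|^2-\|d\|^2}{2\lambda}.$$
Adding $\alpha$ times the second inequality to the first proves the lemma, since $\alpha/(1+\alpha)=1/(2B+1)$. ■

**Lemma 5.2.** Let $e_i=\max_{t\le\tau\le t+T+B}\|x_i(\tau)-p_i(t)\|$, where $t\ge0$. For small $\eta$,
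$$\|e\|^2\le C\lambda\big(D(t)+R(t)\big),\qquad R(t+T)\le\tfrac12R(t)+C_1D(t).$$

**Proof.** Write $p=p(t)$ and $\delta_i=\|x_i(t)-p_i\|\le e_i$. For $0\le k\le M$, let
$$r_k=\sum_i\ \max_{t+(2k-1)B\le\tau\le t+T+B}|x_i(\tau)-p_i|_i^2 .$$
The updates at times from $t+2kB$ to $t+T+B$ satisfy (3.1) with $z=p$ and a vector $\varepsilon^k$ such that $\|\varepsilon^k\|^2\le\eta^2r_k$.

The optimality condition for $p$ is
$$\Big\langle\nabla_if(p)-\frac{x_i(t)-p_i}\lambda,\ y-p_i\Big\rangle\ge0\qquad\forall y\in\mathcal X_i,\ \forall i.\tag{5.2}$$
With Assumption C (a), it gives
$$f_i^p(x_i(\tau))-f(p)\ge\tfrac12|x_i(\tau)-p_i|_i^2-\delta_ie_i/\lambda,\qquad t\le\tau\le t+T+B.\tag{5.3}$$
By (3.3) and (5.3), each step in this range increases $\|x_i(\tau)-p_i\|^2$ by at most $2\gamma\delta_ie_i/\lambda+\gamma(\varepsilon_i^0)^2$. Hence
$$e_i^2\le\delta_i^2+(2M+1)\big(\delta_ie_i+\tfrac\lambda2(\varepsilon_i^0)^2\big),$$
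and therefore
$$\|e\|^2/\lambda\le C\big(D(t)+\eta^2r_0\big).\tag{5.4}$$

Let $k<M$ and $t+(2k+1)B\le\tau\le t+T+B$. Apply (3.4), with $w=p_i$, to the $B$ updates preceding $\tau$. By (5.3),
$$|x_i(\tau)-p_i|_i^2\le4e_i^2/\lambda+2E(\varepsilon_i^k)^2 .$$
So (5.1) and (5.4) give
$$r_{k+1}\le\theta r_k+C\big(D(t)+\eta^2r_0\big).\tag{5.5}$$
We also have $r_0\le R(t)+r_1$. For small $\eta$, the case $k=0$ of (5.5) therefore yields
$$r_0\le(16/\xi)R(t)+CD(t).\tag{5.6}$$
Together with (5.4), this proves the first assertion.

Put $\Delta p=p(t+T)-p$ and $\Delta x=x(t+T)-x(t)$. By Lemma 4.1, and (5.2) at the two times,
$$\lambda(1-\eta)|\Delta p|^2\le\langle\Delta x-\Delta p,\Delta p\rangle\le\tfrac14\|\Delta x\|^2\le\|e\|^2 .$$
Using (5.4) and iterating (5.5), we obtain
$$R(t+T)\le2r_M+2|\Delta p|^2\le2\theta^Mr_0+C\big(D(t)+\eta^2r_0\big).$$
For small $\eta$, the second assertion now follows from (5.6) and the choice of $M$. ■

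To complete the proof, define
$$W(t)=V(t)-f^*+\frac1{2C_1(4B+2)}\sum_{\tau=t}^{t+T-1}R(\tau)\ \ge0,$$
where $f^*$ is the optimal value. For small $\eta$, the two lemmas give
$$W(t+1)\le W(t)-\frac{D(t)+R(t)}{C_2B}.\tag{5.7}$$
Hence $f(p(t))$ is bounded, and $q(t)=(x(t)-p(t))/\lambda$ tends to zero.

By (5.2), $p(t)=[p(t)-\nabla f(p(t))+q(t)]^+$. So Assumption B (b) gives $\operatorname{dist}(p(t),\mathcal X^*)\le\kappa\|q(t)\|$ for large $t$. Convexity and (5.2) then give $f(p(t))-f^*\le\kappa\|q(t)\|^2$, that is,
$$V(t)-f^*\le(\tfrac12+\kappa/\lambda)D(t).$$
For large $t$ it follows from (5.7) that
$$\begin{aligned}W(t+2T)\le\frac1T\sum_{\tau=t}^{t+T-1}W(\tau)&\le\frac{C(1+\kappa/\lambda)}B\sum_{\tau=t}^{t+2T-1}\big(D(\tau)+R(\tau)\big)\\&\le C(1+\kappa/\lambda)\big(W(t)-W(t+2T)\big).\end{aligned}$$
Thus $W(t)$ tends to zero geometrically. By (5.7) and Lemma 5.2, so does $\|x(t+1)-x(t)\|$. The iterates therefore converge at least linearly, and their limit is that of $\{p(t)\}$, which lies in $\mathcal X^*$. ■

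## 6. Proof of Proposition 2.4

In the example, the Hessian of each block has eigenvalues at many scales. The value of a block at a given scale is determined mainly by what its processor read a corresponding time ago. A processor that reads suitable old values in succession can thus place an error at every scale simultaneously.

**An amplifying family of matrices.** Fix a small $\zeta>0$. For $h>0$, define a sequence on the integers by
$$g(s)=\exp(-e^{h(s-1)})-\exp(-e^{hs})=\int_{h(s-1)}^{hs}e^u\exp(-e^u)\,du ,$$
and let $\|g\|$ be its $\ell^2$ norm. As $h\to0$,
$$\|g\|^2/h\to\int_0^\infty ye^{-2y}\,dy=\tfrac14 .$$
Fix $h$ with $\|g\|^2\ge(1-\zeta)h/4$, and then an integer $S\ge1$ with $\sum_{|s|>S}g(s)\le\zeta\|g\|$. Put $d=\lceil4/\zeta\rceil$. Let $K$ be the least integer such that
$$(1-3\zeta)\,\eta\sqrt K\,\|g\|\ge1+\zeta.\tag{6.1}$$
Then $K\to\infty$ as $\eta\to0$. If $\zeta$, and then $\eta$, are small enough, we have
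$$hK\le(4+\xi/2)/\eta^2.\tag{6.2}$$
Constants in $O(\cdot)$ below depend only on $\xi$.

Split each $w\in\Re^{Kd}$ into groups $w^1,\dots,w^K\in\Re^d$, and put $\|w\|_*=\sum_j\|w^j\|$. Then $\|w\|\le\|w\|_*\le\sqrt K\|w\|$. The next lemma is proved in Section 8.

**Lemma 6.1.** For large $K$, there is an orthogonal matrix $U$ such that
$$\min\{\|Uw\|_*,\|U^Tw\|_*\}\ge(1-\zeta)\sqrt K\|w\|$$
for every $w$ supported on $2S+1$ consecutive groups.

For $1-S\le k\le K+S$, let $F_k$ be the diagonal matrix that multiplies group $j$ by $g(k-j)$. There are $K'=K+2S$ such matrices. Let $g'$ equal $g$ on $[-S,S]$ and vanish elsewhere, and define $F_k'$ from $g'$ in the same way. The Cauchy–Schwarz inequality gives
$$\sum_k\|F_k'w\|\ge\frac1{\|g'\|}\sum_{k,j}g'(k-j)^2\|w^j\|=\|g'\|\,\|w\|_*\ge(1-\zeta)\|g\|\,\|w\|_* .$$
Also, $\sum_k\|(F_k-F_k')w\|\le\zeta\|g\|\,\|w\|_*$. Applying Lemma 6.1 to $F'_kw$ and using (6.1), we obtain
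$$\sum_k\|\eta UF_kw\|_*\ge\eta\sqrt K\big((1-\zeta)^2-\zeta\big)\|g\|\,\|w\|_*\ge(1+\zeta)\|w\|_*\qquad\forall w.\tag{6.3}$$
The same holds with $U^T$ in place of $U$.

Let $U_r=U^T$ for odd $r$, and $U_r=U$ for even $r$. Let $J$ be the least even integer with $(1+\zeta)^J\ge6dK^{3/2}$, so that $J=O(\ln K)$. For a word $\sigma=(k_1,\dots,k_J)$, put
$$A_\sigma=(\eta F_{k_J}U_J)\cdots(\eta F_{k_1}U_1).$$
Using (6.3) $J$ times gives
$$\sqrt K\sum_\sigma\|A_\sigma p\|\ge\sum_\sigma\|U_{J+1}A_\sigma p\|_*\ge(1+\zeta)^J\|p\| .$$
So $\sum_\sigma\|A_\sigma p\|\ge6Kd\|p\|$. In one of the $Kd$ coordinates, the entries of the vectors $A_\sigma p$ that have some fixed sign must then sum to at least $3\|p\|$ in absolute value. Hence, for each $p$, there is a set of words $\mathcal S(p)$ with
$$\Big\|\sum_{\sigma\in\mathcal S(p)}A_\sigma p\Big\|\ge3\|p\|.\tag{6.4}$$

**The problem.** Put
$$H=(K')^J,\qquad Z=12H(3K')^J,\qquad T_0=Z/(\gamma L)\ge Z .$$
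Note that $\ln Z=O(\ln^2K)=o(1/\eta^2)$. Let $\Lambda$ be the diagonal matrix that equals $\lambda_j$ on group $j$, where
$$1-\gamma\lambda_j=\exp(-e^{-hj}/T_0).$$
Then $Le^{-hK}/(2Z)\le\lambda_j\le L/Z$. For $x_1,x_2\in\Re^{Kd}$, write $v_i=\Lambda^{1/2}x_i$ and define
$$f(x)=\tfrac12\|v_1\|^2+\tfrac12\|v_2\|^2-\eta\langle v_1,Uv_2\rangle .$$

We may take $\eta\le1/2$. Then $\nabla f$ is $L$–Lipschitz, and $f$ is strongly convex with modulus $\mu=Le^{-hK}/(4Z)$. So Assumptions A and B hold. Assumption C holds with $a=0$, $|x_i|_i=\|v_i\|$ and $\varepsilon=\eta(\omega_2,\omega_1)$. This proves (a), and (b) follows from (6.2).

In the variables $v$, the algorithm is
$$v_1:=(I-\gamma\Lambda)v_1+\gamma\Lambda\,\eta U\hat v_2,\qquad v_2:=(I-\gamma\Lambda)v_2+\gamma\Lambda\,\eta U^T\hat v_1,\tag{6.5}$$
where $\hat v_j$ is the value read from the other processor. We record two facts.

First, a step without delay multiplies $\sqrt f$ by at most $1-\gamma\mu$, and $\frac14\|v\|^2\le f\le\frac34\|v\|^2$. So
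$$T_1=\lceil4T_0e^{hK}\ln(2Z)\rceil$$
such steps multiply $\|v\|$ by at most $1/Z$. We call these steps a *reset*.

Second, put $t_k=\lceil T_0e^{hk}\rceil$ for $-S\le k\le K+S$. Then the matrices
$$\tilde F_k=\sum_{s=t_{k-1}}^{t_k-1}(I-\gamma\Lambda)^s\gamma\Lambda=(I-\gamma\Lambda)^{t_{k-1}}-(I-\gamma\Lambda)^{t_k}$$
satisfy $\|\tilde F_k\|\le1$ and $\|\tilde F_k-F_k\|\le2/Z$.

**The schedule.** Suppose that at some time $v_1=p\ne0$ and $\|v_2\|\le\|p\|$. We describe a cycle of steps after which $\|v_1\|\ge2\|p\|$ and $\|v_2\|\le\|p\|$. By scaling, assume that $\|p\|=1$.

Take the complete $K'$–ary tree of height $J$, with the children of each internal node indexed by $k$. Each leaf corresponds to a word $\sigma$, read from the leaf to the root. Give the leaf the *ideal value* $p$ if $\sigma\in\mathcal S(p)$, and $0$ otherwise. Give a node of height $r\ge1$ the ideal value $\sum_k\eta F_kU_ry_k$, where the $y_k$ are the ideal values of its children. All ideal values have norm at most $H$. By (6.4), that of the root has norm at least 3.

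Assign nodes of odd height to processor 2, and internal nodes of even height to processor 1. Process the internal nodes one at a time, children before parents. To process a node, perform a reset and then $t_{K+S}$ further steps, with the following reads.

- At a step that is followed by exactly $s$ more of these steps, where $t_{k-1}\le s<t_k$, the assigned processor reads the recorded value of child $k$.
- In all other reads, a processor uses the value that the other block had at the end of this reset.

The final value of the assigned block is recorded as the value of the node. For a leaf with ideal value $p$, the recorded value is $v_1$ at the start of the cycle. For a leaf with ideal value 0, it is $v_1$ at the end of its parent's reset. Thus each value read is a value that the other block has taken during the cycle.

Put $\epsilon_r=(3K')^r\cdot3H/Z$, so that $\epsilon_J=1/4$. We claim that $\|v\|\le3H$ before each reset, and that each recorded value at height $r$ is within $\epsilon_r$ of its ideal value. We use induction in the order of processing.

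After the reset, $\|v\|\le\epsilon_0$. By (6.5), the recorded value of a node of height $r$ is
$$\sum_k\eta\tilde F_kU_r\tilde y_k$$
plus two terms of norm at most $\epsilon_0$, where the $\tilde y_k$ are the recorded values of its children. Its error is therefore at most
$$2\epsilon_0+K'(\epsilon_{r-1}+2H/Z)\le\epsilon_r .$$
The other block ends with norm at most $2\epsilon_0\le1/2$. Hence $\|v\|\le H+3/4\le3H$, and the claim follows. At the end of the cycle, $\|v_1\|\ge3-1/4$ and $\|v_2\|\le1/2$, as required.

The tree has at most $H$ internal nodes. So the length of the cycle is at most
$$H(T_1+t_{K+S})\le\frac1{\gamma L}\exp\big(hK+O(\ln^2K)\big).$$
By (6.2), this is at most $B$ when $\eta$ is small. The schedule is therefore partially asynchronous, and no processor idles. If we start from $v_1\ne0$, $v_2=0$ and repeat the construction, then $\|v_1\|$ at least doubles in each cycle. This proves (c). ■

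## 7. Extensions

Lemma 3.1 is applied to one block at a time. So, in the stepsize conditions of Propositions 2.2 and 2.3, $L$ may be replaced by a common Lipschitz constant of the maps $x_i\mapsto\nabla_if(x)$.

We leave two questions open. The first concerns processors that may idle. For $a=0$, Propositions 2.2 and 2.4 show that the critical value of $\ln(\gamma LB)$ is then still of order $1/\eta^2$, but we have not determined the constant.

The second concerns the order of messages. The schedule of Section 6 returns to old values after reading newer ones, which the partial asynchronism assumption permits. If each $\tau_j^i$ is required to be nondecreasing, our convergence results still apply, but our example does not, and the threshold may be larger.

## 8. Proof of Lemma 6.1

Choose $U$ according to Haar measure. For a fixed unit vector $w$, the vector $Uw$ is uniform on the unit sphere of $\Re^{Kd}$. The norm $Y$ of any one of its groups satisfies
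$$\mathbf EY^2=\frac1K,\qquad\mathbf EY^4=\frac{d(d+2)}{Kd(Kd+2)}\le\frac{1+2/d}{K^2}.$$
By Hölder's inequality, $\mathbf EY\ge(\mathbf EY^2)^{3/2}(\mathbf EY^4)^{-1/2}$. Since $d\ge4/\zeta$, it follows that
$$\mathbf E\|Uw\|_*\ge(1-\zeta/4)\sqrt K .$$
The norm $\|\cdot\|_*$ is $\sqrt K$–Lipschitz. Lévy's inequality [MiS86] states that a 1–Lipschitz function of a uniform point on the unit sphere of $\Re^m$ deviates from its mean by more than $s$ with probability at most $Ce^{-cms^2}$, where $C,c>0$ are absolute constants. Hence
$$\Pr\big\{\|Uw\|_*<(1-\zeta/2)\sqrt K\big\}\le Ce^{-c\zeta^2Kd/16}.$$
The same bound holds for $U^T$.

For each set of $2S+1$ consecutive groups, take a $(\zeta/2)$–net of the unit vectors supported on it. These nets can be chosen with at most $K(6/\zeta)^{(2S+1)d}$ points in all. This number is linear in $K$, while the probability above decreases exponentially in $K$. So, for large $K$, some $U$ makes both $\|Uw\|_*$ and $\|U^Tw\|_*$ at least $(1-\zeta/2)\sqrt K$ at every net point. The Lipschitz bound extends this, with $1-\zeta$ in place of $1-\zeta/2$, to all the required vectors. ■
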